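# Inapproximability of the Multi-Depot Capacitated Arc Routing Problem with a Fixed Number of Depots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove lower bounds on the approximability of the Multi-depot Capacitated Arc Routing Problem (MCARP), in which every vehicle must return to its own depot. The bounds assume $P\ne NP$ and already hold for the vehicle routing special case with unit demands on unweighted graphs. First, for every $\epsilon>0$ there are constants $k$ and $Q$ such that the problem with $k$ depots and capacity $Q$ cannot be approximated within $1+\ln(3/2)-\epsilon\approx1.405-\epsilon$. If the capacity may be exceeded by a factor $\kappa<2$, the bound becomes $1+\ln(2-\kappa/2)-\epsilon$. This holds even when an optimal nonfixed destination solution is given. Second, when the number of depots is part of the input, the bound is $1+\ln2-\epsilon\approx1.693-\epsilon$ for every constant $\kappa$. Lastly, we give two algorithms for fixed capacity. They show that the first bound cannot persist at $\kappa=2$ unless the single-depot problem is equally hard, and that the second is tight when $\kappa$ may be an arbitrarily large constant.

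**Key words:** hardness of approximation; multi-depot; arc routing problem; vehicle routing problem; capacity violation

## 1 Introduction

In the Multi-depot Capacitated Arc Routing Problem (MCARP), vehicles of capacity $Q$ are stationed at $k$ depots of an undirected graph. They must serve the edges of positive demand at minimum total cost, and each must return to the depot it left. Placing the demands on vertices gives the Multi-depot Capacitated Vehicle Routing Problem (MCVRP). For $k=1$ these are the classical CARP and CVRP. In the nonfixed destination variants, a vehicle may finish at any depot.

Li and Simchi-Levi [1] gave the first approximation algorithms for the MCVRP, and Yu et al. [2] did so for the MCARP. Both papers reduce the nonfixed destination variant to the single-depot problem without loss, and both pay substantially more to bring the vehicles home. For equal demands, the ratio rises from about $5/2$ to about $4$. Harks et al. [3] obtained the ratio 4 for the MCVRP by splitting trees, and Refs. [4, 5] went slightly below 4. Zhao and Xiao [6] recently reached $10/3$ for the equal-demand MCVRP and $3.792$ for general demands. Their method gives the ratio 2 for equal demands and one depot.

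It is natural to ask whether returning home is a real computational obstacle. Without capacities and with fixed $k$, it is not. Traub et al. [7] showed that the multi-depot TSP then has the same approximation ratio as the TSP, up to any $\epsilon>0$. For arbitrary $k$, Zhao et al. [8] obtained the ratio $1+1/\sqrt2$.

To our knowledge, the available lower bounds for the MCARP/MCVRP all come from the single-depot case. Golden and Wong [9] derived the bound $3/2$ from bin packing, using unequal demands, unbounded capacity and no capacity violation. With equal demands, the problem is APX-hard for every fixed $Q\geqslant3$ [10]. For unbounded $Q$ it inherits the bound $111/110$ of the metric TSP [11].

In this paper, we show that the return requirement by itself causes much stronger inapproximability. Our lower bounds assume $P\neq NP$ and hold for unit demands, unweighted graphs and constant capacity. First, we prove the bound $1+\ln(3/2)-\epsilon$ for a constant number of depots, on instances whose nonfixed destination variant is solvable in polynomial time. If loads up to $\kappa Q$ are allowed, where $1\leqslant\kappa<2$, the bound is $1+\ln(2-\kappa/2)-\epsilon$. Second, for arbitrarily many depots we prove the bound $1+\ln2-\epsilon$ for every constant $\kappa$. This exceeds $3/2$, so it also improves the bound for general demands. Finally, we give two algorithms for fixed $Q$ that limit how far these results can be extended.

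The constants $k$ and $Q$ in our results are large, and we obtain no new bound for one depot. The exact threshold without capacity violation remains open.

Our reduction starts from Feige's set systems [12] and trades the number of chosen sets against a penalty for uncovered elements, as Guha and Khuller [13] did for facility location. Removing short cycles while preserving hardness is a known technique for constraint satisfaction [14, 15]. Large girth does not suffice here, however. With few depots, many open routes have the same two ends and can close one another at no cost. We therefore map the instance onto a graph of constant size, and show that such pairs of routes must waste capacity. One of our algorithms uses a greedy rule of the kind for which Immorlica et al. [16] proved the ratio $1+\ln2$ in lane covering.

Section 2 fixes the notation, and Section 3 constructs the set systems. Sections 4 and 5 treat a fixed and an arbitrary number of depots, respectively. Section 6 contains the algorithms.

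## 2 Preliminary

**Definition 1** An instance of the MCARP consists of an undirected graph, nonnegative edge costs $c$, a set $D$ of $k$ depots, an integer capacity $Q$, and edge demands $d(e)\in\{0,1,\ldots,Q\}$. Edges of positive demand are *required*. A *route* is a closed walk through a depot that serves some of the required edges it traverses. Its *load* is the total demand it serves. We seek routes of load at most $Q$ and minimum total cost that serve each required edge once. Any number of routes may use a depot.

**Definition 2** In the nonfixed destination MCARP, a route may be any walk whose two ends are depots.

**Definition 3** In the unit-demand MCVRP, each non-depot vertex is a *client* of demand one, and a route may serve the clients that it visits.

Attaching a pendant edge of cost zero and demand one to each client turns the unit-demand MCVRP into an equal-demand MCARP. Hence it suffices to prove our lower bounds for the MCVRP.

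We write $Z^*$ and $Z_n^*$ for the optimal values of the fixed and nonfixed destination problems with capacity $Q$. A *$(\rho,\kappa)$-approximation algorithm* runs in polynomial time and serves all demands by routes of load at most $\kappa Q$ and total cost at most $\rho Z^*$. The number of steps of a walk $W$ is $|W|$, and $[N]=\{1,\ldots,N\}$.

A label cover instance is a simple bipartite graph on $A\cup B$, with label sets $\Sigma_A,\Sigma_B$ and a map $f_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling $\lambda$ satisfies $ab$ if $f_{ab}(\lambda(a))=\lambda(b)$. We use the following consequence of the PCP and parallel repetition theorems.

**Lemma 1 (Refs. [12, 17, 18])** For every $\delta>0$ there are an integer $u$ and a polynomial-time reduction from SAT to label cover with the following properties.

1. The degrees in $A$ and $B$ are $3^u$ and $5^u$, and $|\Sigma_A|=7^u$, $|\Sigma_B|=2^u$.
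2. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of them.
3. Each $a\in A$ has a distribution $\mu_a$ on $\Sigma_A$ whose image under every $f_{ab}$ is uniform.

Property 3 can be read off the standard construction. There $a$ is a $u$-tuple of clauses, each on three distinct variables, and a label gives a satisfying assignment for each clause separately. The map $f_{ab}$ reads one variable from each clause. Let $\mu_a$ choose, independently and uniformly in each clause, one of the four assignments that make an odd number of literals true.

## 3 Layered Set Systems

### 3.1 Covering instance

We need Feige's construction [12] with a soundness property for fractional selections, so we include a proof. Set families are indexed and may contain equal sets.

**Lemma 2** For every $\delta>0$ there are constants $\Delta,\chi$ and a polynomial-time reduction from SAT to set systems $(U,\mathcal S)$ as follows. Every set has $\Delta$ elements, and $|U|=n_0\Delta$. The sets are colored from $[\chi]$ so that intersecting sets have different colors. Moreover:

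1. There are nonnegative weights on $\mathcal S$ that cover every element with total weight exactly one.
2. If the formula is satisfiable, some $n_0$ sets partition $U$.
3. Otherwise, every $p\in[0,1]^{\mathcal S}$ with $\sum_Sp_S\leqslant tn_0$ satisfies
$$\frac1{|U|}\sum_{z\in U}\prod_{S\ni z}(1-p_S)\geqslant e^{-t}-\sqrt{\delta t}.$$

**Proof** Apply Lemma 1 and put $n_0=|A|$. The elements are the pairs $(b,\varphi)$, where $b\in B$ and $\varphi$ maps $\Sigma_B$ to the neighbors of $b$. For $a\in A$ and $\alpha\in\Sigma_A$, define
$$S_{a,\alpha}=\{(b,\varphi)\mid ab\text{ is an edge and }\varphi(f_{ab}(\alpha))=a\}.$$
Each set has $\Delta=3^u(5^u)^{2^u-1}$ elements, and $3^u|A|=5^u|B|$ gives $|U|=n_0\Delta$. Each element lies in at most $35^u$ sets, so a greedy coloring needs at most $\chi=35^u\Delta$ colors.

The weights $\mu_a(\alpha)$ cover $(b,\varphi)$ with total weight $\sum_{\beta\in\Sigma_B}2^{-u}=1$. If $\lambda$ satisfies all edges, then $(b,\varphi)\in S_{a,\lambda(a)}$ exactly when $a=\varphi(\lambda(b))$. This proves Properties 1 and 2.

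For Property 3, define
$$t_a=\sum_\alpha p_{a,\alpha},\qquad q_{ab\beta}=\sum_{\alpha:f_{ab}(\alpha)=\beta}p_{a,\alpha},\qquad v_{b\beta}=\mathbf E_{a}\min\{1,q_{ab\beta}\},$$
where $a$ is a uniform neighbor of $b$. Let $s_b=\sum_\beta v_{b\beta}$ and $v_b^*=\max_\beta v_{b\beta}$. Biregularity gives $\mathbf E_bs_b\leqslant\mathbf E_at_a\leqslant t$.

Fix $b$. The values $\varphi(\beta)$ of a uniform $\varphi$ are independent, and $1-v\geqslant e^{-v}(1-v^2)$ on $[0,1]$. Therefore
$$\mathbf E_\varphi\prod_{S\ni(b,\varphi)}(1-p_S)\geqslant\prod_\beta(1-v_{b\beta})\geqslant e^{-s_b}(1-s_bv_b^*)\geqslant e^{-s_b}-v_b^*.$$
By convexity, $\mathbf E_be^{-s_b}\geqslant e^{-t}$.

It remains to bound $\mathbf E_bv_b^*$. Label $b$ by a maximizer $\beta_b$ of $v_{b\beta}$. Label $a$ by $\alpha$ with probability $p_{a,\alpha}/t_a$, or arbitrarily if $t_a=0$. Let $\theta_{ab}$ be the probability that $ab$ is satisfied. Then $q_{ab\beta_b}=t_a\theta_{ab}$ and $\mathbf E_{ab}\theta_{ab}\leqslant\delta$. By the Cauchy–Schwarz inequality,
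$$\mathbf E_bv_b^*=\mathbf E_{ab}\min\{1,t_a\theta_{ab}\}\leqslant\mathbf E_{ab}\sqrt{t_a\theta_{ab}}\leqslant\sqrt{\delta t}.\qquad\blacksquare$$

### 3.2 Gadget of constant size

Fix an integer $m\geqslant10$. Take $\Delta$ and $\chi$ from Lemma 2 with $\delta=1/(8m^2)$, and set
$$w=128m^2\Delta^2\chi^2,\qquad L=m^2w.$$
We call the members of $[L]$ *layers*, and divide them into $m^2$ *bands* of $w$ consecutive layers. Fix also an integer $g\geqslant2$. Note that $L$ does not depend on $g$.

**Lemma 3** There are a multiple $N$ of $\Delta$ and bijections $\sigma_{i,j}:[N]\to[\Delta]\times[N/\Delta]$, for $i\in[\chi]$ and $j\in[L]$, with the following properties.

1. Let $I$ be the bipartite graph that joins $(i,x)\in[\chi]\times[N]$ to $(j,y)\in[L]\times[N/\Delta]$ whenever $y$ is the second coordinate of $\sigma_{i,j}(x)$. Then $I$ has no cycle of length at most $2g$.
2. Let $J$ be a band and $T\subseteq[\chi]$. For each $i\in T$, let $s_i\in[\Delta]$ and $A_i\subseteq[N]$. The fraction of pairs $(j,y)\in J\times[N/\Delta]$ with $\sigma_{i,j}^{-1}(s_i,y)\notin A_i$ for all $i\in T$ is at least
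$$\prod_{i\in T}\left(1-\frac{|A_i|}N\right)-\frac1{2m}.$$

**Proof** Choose the bijections independently and uniformly, and let $N$ tend to infinity with all other parameters fixed.

For a fixed choice in Property 2, the expected fraction equals the displayed product. Exchanging two values of one bijection changes the number of counted pairs by at most two. Revealing the at most $\chi wN$ relevant values one at a time thus gives a martingale with differences at most two. By Azuma's inequality, the fraction falls more than $1/(4m)$ below its mean with probability at most
$$\exp\left(-\frac{(wN/(4m\Delta))^2}{8\chi wN}\right)=e^{-\chi N}.$$
There are at most $m^2(2\Delta)^\chi2^{\chi N}$ choices. So, with probability tending to one, Property 2 holds with error $1/(4m)$.

Call a cycle *short* if its length is at most $2g$. There are $O(N^{2\ell})$ potential cycles of length $2\ell\leqslant2g$, and each is present with probability at most $(\Delta/(N-2g))^{2\ell}$. The expected number of short cycles is therefore $O(1)$. Hence, for large $N$, some outcome has error at most $1/(4m)$ and only $O(1)$ short cycles.

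We remove these cycles by switching edges, in the manner of Erdős and Sachs [19]. Let $ab$ be an edge on a short cycle, arising from $\sigma_{i,j}$. This bijection gives $N$ edges, and the degrees of $I$ are bounded independently of $N$. So it gives an edge $a'b'$ that lies on no short cycle and has distance more than $2g$ from $ab$. Exchange the two values of $\sigma_{i,j}$, which replaces these edges by $ab'$ and $a'b$.

A new short cycle would contain either a short path from $\{a,b\}$ to $\{a',b'\}$ in the old graph, or a short path from $a'$ to $b'$ in the old graph that avoids $a'b'$. Both are impossible. Thus $O(1)$ exchanges remove all short cycles, and they change each fraction in Property 2 by $O(1/N)$. ∎

The gadget depends only on $m$ and $g$, and not on the formula. The reductions below are therefore deterministic.

### 3.3 Points and lines

Take $(U,\mathcal S)$ from Lemma 2. Write $i(S)$ for the color of $S$, and list the elements of $S$ as $z_{S,1},\ldots,z_{S,\Delta}$.

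The *points* of layer $j$ are the triples $(j,z,y)$ with $z\in U$ and $y\in[N/\Delta]$. Each layer has $n=n_0N$ points. The *lines* are the pairs $(S,x)\in\mathcal S\times[N]$. In layer $j$, the line $(S,x)$ contains the single point
$$(j,z_{S,s},y),\qquad\text{where }(s,y)=\sigma_{i(S),j}(x).$$

We regard $I$ as the incidence graph of *base lines* $(i,x)$ and *base points* $(j,y)$, and define the projection
$$\pi(S,x)=(i(S),x),\qquad\pi(j,z,y)=(j,y).$$
It maps the $L$ points of a line onto the $L$ base points of its base line.

**Lemma 4** The points and lines have the following properties.

1. Different lines through a common point have different projections.
2. There are nonnegative weights on the lines that cover every point with total weight exactly one.
3. If the formula is satisfiable, some $n$ lines partition the points.
4. Otherwise, for $0\leqslant t\leqslant2$, any family of at most $tn$ lines misses at least $(e^{-t}-1/m)wn$ points in each band.

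**Proof** The point $(j,z,y)$ lies on exactly one line $(S,x)$ for each $S\ni z$, and on no other line. These sets $S$ have different colors, which proves Property 1. Giving $(S,x)$ the weight of $S$ proves Property 2. Taking all lines $(S,x)$ with $S$ in a partition of $U$ proves Property 3.

For Property 4, let $A_S$ be the set of those $x$ for which $(S,x)$ is in the family, and let $p_S=|A_S|/N$. Then $\sum_Sp_S\leqslant tn_0$. Fix a band and an element $z$, and apply Lemma 3 to the colors of the sets containing $z$. Among the points $(j,z,y)$ of the band, the missed fraction is at least $\prod_{S\ni z}(1-p_S)-1/(2m)$. Average over $z$, and use Lemma 2 with $\sqrt{\delta t}\leqslant1/(2m)$. ∎

## 4 MCARP with a Fixed Number of Depots

### 4.1 Construction

To *close* a line at a depot $o$ means to form the cycle that starts at $o$, visits the points of the line in layer order, and returns to $o$. This *line cycle* has $L+1$ edges, each of cost one. We define two graphs with the same depot set $D=[\chi]\times[N]$.

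* The graph $H$ is obtained by closing every base line $(i,x)$ at the depot $(i,x)$.
* The graph $G$ is obtained by closing every line $(S,x)$ at the depot $(i(S),x)$.

Our instance is $G$, with the points as clients and capacity $Q=L$. Its number of depots is the constant $k=\chi N$. The graph $H$ is used only in the analysis. Letting $\pi$ fix the depots makes it a graph homomorphism from $G$ to $H$.

**Lemma 5** Two line cycles of $H$ share at most one vertex, and every cycle of $H$ of length at most $g$ is a line cycle. Moreover, $\pi$ is injective on the edges incident with any given client of $G$.

**Proof** Each depot of $H$ lies on one line cycle, and $I$ has no cycle of length four. This gives the first claim.

A cycle of $H$ that is not a line cycle splits into at least two maximal paths, each within one line cycle. These paths meet at distinct base points, and consecutive paths belong to different base lines. If the cycle has length at most $g$, we obtain a closed walk in $I$ of length at most $2g$ that never backtracks. This contradicts Lemma 3.

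Finally, $\pi$ is injective on each line cycle of $G$. Different line cycles through a client have different images by Lemma 4, and these images are edge-disjoint. ∎

**Lemma 6** We have $Z_n^*=n(L+1)$, and an optimal nonfixed destination solution can be found in polynomial time. If the formula is satisfiable, then also $Z^*=n(L+1)$.

**Proof** A route serving $s$ clients, with $1\leqslant s\leqslant L$, costs at least $s+1\geqslant s(L+1)/L$. There are $nL$ clients, so $Z^*\geqslant Z_n^*\geqslant n(L+1)$.

The weights in Lemma 4 give a fractional perfect matching between any two consecutive layers. Hence perfect matchings exist, and we can compute them. Their union consists of $n$ paths from layer 1 to layer $L$, and both ends of each path are adjacent to depots. This is a nonfixed destination solution of cost $n(L+1)$.

If the formula is satisfiable, the cycles of the $n$ lines that partition the points form a fixed destination solution of the same cost. ∎

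### 4.2 Cost of a single route

Fix $\kappa\in[1,2)$ and take $g=4L$. Define
$$h=w\lceil\kappa m^2/4\rceil,\qquad\text{so that}\qquad\kappa L\leqslant4h\leqslant\kappa L+4w.$$
We take $m$ large enough that $2h\leqslant L$.

Depots have *height* zero, and vertices in layer $j$ have height $\min\{j,L+1-j\}$. Along an edge the height changes by at most one. A client is *low* if its height is at most $h$, and *high* otherwise. Give low clients weight $\omega=1$ and high clients weight $\omega=2$. The weight is constant on each band.

The next lemma says that a route pays the weight of every client it serves, except for clients on pieces of lines that it pays for separately.

**Lemma 7** Let $W$ be a route in $G$ that serves a set $X$ of at most $\kappa L$ clients. There are an integer $q\geqslant0$ with $qL\leqslant|W|$ and a set $Y$ of clients such that, within each band, $Y$ is covered by at most $q$ lines, and
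$$|W|\geqslant\omega(X\setminus Y)+\left(1-\frac9m\right)qL.\tag{1}$$

**Proof** Start $W$ at a depot and cut it at every visit to a depot. We call the pieces *trips*. A trip is *high* if it visits a high client.

**Case 1: $|W|\geqslant4L$.** Since $\omega(X)\leqslant2\kappa L\leqslant4L$, we can take $q=0$ and $Y=\varnothing$.

**Case 2: $W$ has at least two high trips.** A high trip makes at least $h$ steps into low clients before its first high client, and at least $h$ such steps after its last. Every high client of $X$ accounts for one further step. Thus
$$|W|\geqslant4h+|\{v\in X\mid v\text{ is high}\}|\geqslant\omega(X),$$
because $4h\geqslant|X|$. Again we take $q=0$ and $Y=\varnothing$.

**Case 3: $|W|<4L$ and $W$ has at most one high trip.** Let $V_W$ be the set of clients visited by $W$, and let $H_W$ be the subgraph of $H$ traversed by $\pi(W)$. By Lemma 5, all cycles of $H_W$ are line cycles, and they are edge-disjoint. Let $q$ be their number. Then $q(L+1)\leqslant|W|$, so $q\leqslant3$. Every line cycle contains a depot, so $H_W-D$ is a forest.

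We first observe that $\pi$ is injective on the clients of each trip. Two different clients of a trip are joined by a depot-free path made of edges of that trip. By Lemma 5, its image is a walk without backtracking in the forest $H_W-D$, so the ends of the image are different. There is at most one high trip, and $\pi$ preserves heights. Consequently,
$$\text{a high client }v\in V_W\text{ is the only client of }V_W\text{ with image }\pi(v).\tag{2}$$

Let $F$ be the set of high clients in $V_W$ whose images lie on no cycle of $H_W$. Take $v\in F$, and let $f$ be the edge by which $W$ first enters $v$. Then $\pi(f)$ is a bridge of $H_W$. By Formula (2), this step is the first visit of $\pi(W)$ to $\pi(v)$, and hence its first crossing of that bridge. As $\pi(W)$ is closed, it later crosses the bridge in the opposite direction. By Formula (2) and Lemma 5, the corresponding step of $W$ leaves $v$ along $f$, and so it enters a vertex visited earlier.

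These return steps are different for different $v\in F$. They also differ from the $|V_W|$ steps that enter a client for the first time. Therefore
$$|W|\geqslant|V_W|+|F|.\tag{3}$$

We now define $Y$. Let $C$ be a cycle of $H_W$. The interior of a trip projects onto a subtree of $H_W-D$. This subtree meets the path $C-D$ in a possibly empty subpath, which we call the *interval* of the trip. The intervals of all trips cover the base points of $C$. Call a band *intact for $C$* if one interval contains all $w$ base points of $C$ in that band.

For each intact band, choose one such trip and put into $Y$ its $w$ clients above these base points. These clients lie on a single line. Indeed, by injectivity on the trip they form a path in $G$, and each edge of this path belongs to a line cycle with image $C$. Consecutive edges share a client, so they belong to the same line by Property 1 of Lemma 4. Doing this for all $q$ cycles defines $Y$, which is covered by at most $q$ lines within each band.

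At most $4m$ bands are not intact for a given $C$. To see this, set aside the first $m$ and the last $m$ bands. All other bands have heights greater than $mw=L/m$. A trip that reaches one of them has length greater than $2L/m$, so there are fewer than $2m$ such trips. If one of these bands is not intact, take an interval containing the first base point of $C$ in the band. Its last point lies in the same band. Different bands therefore give different trips, which proves the claim.

Let $b\leqslant4mq$ be the number of pairs consisting of a cycle and a band that is not intact for it. Two cycles share at most one vertex, and $\binom q2\leqslant q$. Thus
$$|Y|\geqslant|\pi(Y)|\geqslant qL-wb-q.$$
By Formula (2), a high client in $V_W\setminus(Y\cup F)$ lies above a cycle in a band that is not intact for it, and there are at most $wb$ such clients. Using Formula (3), we obtain
$$\omega(X\setminus Y)\leqslant|V_W|-|Y|+|F|+wb\leqslant|W|-qL+2wb+q.$$
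Since $2wb+q\leqslant8qL/m+q\leqslant9qL/m$, Formula (1) follows. ∎

### 4.3 Cost of a solution

Put $P=2-\kappa/2$, so that $1<P\leqslant3/2$.

**Lemma 8** If the formula is unsatisfiable, every solution in $G$ with loads at most $\kappa L$ costs at least $(1+\ln P-22/m)\,nL$.

**Proof** Apply Lemma 7 to each route, and let $tn$ be the sum of the resulting integers $q$. If $t>2$, the cost exceeds $2nL$ and we are done.

Suppose that $t\leqslant2$. Within each band, the union of the sets $Y$ is covered by at most $tn$ lines. By Lemma 4, it misses a fraction at least $e^{-t}-1/m$ of every band, and hence of the total weight. The total weight is $n(2L-2h)$, which lies between $(P-2/m^2)nL$ and $2nL$.

Every missed client belongs to $X\setminus Y$ for the route that serves it. Summing Formula (1), the cost divided by $nL$ is at least
$$\left(1-\frac9m\right)t+Pe^{-t}-\frac2{m^2}-\frac2m\geqslant t+Pe^{-t}-\frac{22}m.$$
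The minimum of $t+Pe^{-t}$ is $1+\ln P$. ∎

The ratio between the bounds of Lemmas 8 and 6 is at least $1+\ln P-24/m$. For $m>24/\epsilon$, a $(1+\ln P-\epsilon,\kappa)$-approximation algorithm would therefore decide SAT. This proves our main result.

**Theorem 1** Let $1\leqslant\kappa<2$ and $\epsilon>0$. There are constants $k$ and $Q$ such that, unless $P=NP$, the unit-demand MCVRP on unweighted graphs with $k$ depots and capacity $Q$ has no
$$\left(1+\ln(2-\kappa/2)-\epsilon,\ \kappa\right)\text{-approximation algorithm},$$
even if an optimal nonfixed destination solution is given. The same holds for the equal-demand MCARP with edge costs in $\{0,1\}$. In particular, for $\kappa=1$ these problems are NP-hard to approximate within $1+\ln(3/2)-\epsilon$.

**Remark 1** Since $k$ and $Q$ are constants, Theorem 1 also excludes the ratio $1.4$ for algorithms whose running time is polynomial with an exponent depending arbitrarily on $k$ and $Q$.

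## 5 MCARP with an Arbitrary Number of Depots

Low clients had weight one in Section 4 because a route can move between lines at a shared depot. If the depots are not shared, every client can be charged two.

Let $\kappa\geqslant1$ be any constant, and take $g=\lceil2\kappa L\rceil$. Form $G'$ by closing every line at a depot of its own, and keep $Q=L$. The proof of Lemma 6 applies unchanged to $G'$.

**Lemma 9** If the formula is unsatisfiable, every solution in $G'$ with loads at most $\kappa L$ costs at least $(1+\ln2-2/m)\,nL$.

**Proof** The projection from the incidence graph of points and lines to $I$ is injective on every neighborhood. So this incidence graph has no cycle of length at most $2g$ either. As in Lemma 5, the line cycles of $G'$ are edge-disjoint, and they are its only cycles of length at most $g$.

Consider a route $W$ that serves a set $X$. If $|W|\geqslant2\kappa L$, put $q=0$ and $Y=\varnothing$. Otherwise, let $q$ be the number of cycles in the subgraph traversed by $W$, and let $Y$ be the set of clients on them. These cycles are line cycles. Each client in $X\setminus Y$ is first entered through a different bridge of this subgraph, and every bridge is traversed at least twice. In both cases,
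$$|W|\geqslant qL+2|X\setminus Y|.$$

Let $tn$ be the sum of the integers $q$ over all routes. If $t>2$, we are done. Otherwise, Lemma 4 shows that the cost is at least $(t+2e^{-t}-2/m)\,nL$. Finally, $t+2e^{-t}\geqslant1+\ln2$. ∎

Since $L$ does not depend on $g$, choosing $m$ large gives the following result.

**Theorem 2** For every $\epsilon>0$ there is a constant $Q$ with the following property. Unless $P=NP$, for no constant $\kappa\geqslant1$ is there a $(1+\ln2-\epsilon,\kappa)$-approximation algorithm for the unit-demand MCVRP on unweighted graphs with capacity $Q$ and arbitrarily many depots. The same holds for the equal-demand MCARP with edge costs in $\{0,1\}$.

## 6 MCARP with Enlarged Capacity

In this section the costs and demands are general, but $Q$ is fixed. A feasible route serves at most $Q$ edges. For each set $X$ of required edges with $d(X)\leqslant Q$, we can therefore compute the minimum cost $\tau(X)$ of a route serving $X$ by enumeration.

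### 6.1 Fixed number of depots

Suppose that the CARP with capacity $Q$ has a $\rho$-approximation algorithm. By contracting the depots, Yu et al. [2, Lemma 1] obtain a $\rho$-approximation algorithm for the nonfixed destination MCARP.

Let $b=\lceil Qk^2/\epsilon\rceil$. Guess the sets served by the $b$ most expensive routes of an optimal solution, or by all routes if there are fewer, and serve these sets optimally. Every remaining required edge can be served alone at cost at most $Z^*/b$.

Apply the nonfixed destination algorithm to the remaining edges. While two open routes have the same pair of end depots, join them into a closed route of load at most $2Q$. Fewer than $k^2$ open routes remain. Serving their edges one at a time costs at most $Qk^2Z^*/b\leqslant\epsilon Z^*$. Taking the best result over all guesses proves the following theorem.

**Theorem 3** For fixed $k$, $Q$ and $\epsilon>0$, a $\rho$-approximation algorithm for the CARP with capacity $Q$ yields a $(\rho+\epsilon,2)$-approximation algorithm for the MCARP with $k$ depots and capacity $Q$.

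Thus any lower bound for fixed $k$ and $Q$ at $\kappa=2$ would also apply to the single-depot problem. This is exactly the value of $\kappa$ at which the bound of Theorem 1 falls to one.

### 6.2 Arbitrary number of depots

Let $R$ be the set of required edges. The distance between two required edges is the least distance between an end of one and an end of the other. Let $r(e)$ be the least distance from an end of $e$ to a depot, and put $\Theta=\lceil Q/\epsilon\rceil$.

**Algorithm 1**

**Step 1:** Compute a minimum spanning tree on $R$ and one additional root, using the above distances and joining $e$ to the root at cost $r(e)$. For $e\in R$, let $y(e)$ be $c(e)$ plus the cost of the link from $e$ to its parent.

**Step 2:** While some set $X$ of unserved edges has $d(X)\leqslant Q$ and $\tau(X)<2y(X)$, choose such a set minimizing $\tau(X)/y(X)$, and serve it by a cheapest route.

**Step 3:** Give every required edge its own copies of its two ends. Join each unserved edge to its parent edge, or to its nearest depot, by a link as in Step 1. This gives trees rooted at depots or at ends of served edges.

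**Step 4:** While some tree has demand at least $\Theta$, find a deepest vertex with demand at least $\Theta$ below it. Detach branches at this vertex until their total demand first reaches $\Theta$. Serve the detached subtree by doubling it together with a shortest path from it to a depot.

**Step 5:** Double each remaining tree. If it is rooted at a depot, make it a route. Otherwise, insert it into the route that serves the edge containing its root.

**Lemma 10** Algorithm 1 returns routes of load at most $Q+2Q\Theta$ and total cost at most $(1+\ln2+\epsilon)Z^*$.

**Proof** A branch in Step 4 has demand less than $\Theta+Q$, so a detached subtree has demand less than $2\Theta+Q$. A route from Step 2 receives at most $2Q$ trees in Step 5, each of demand less than $\Theta$. This proves the load bound.

The service order of each optimal route gives a path from the root in the graph of Step 1. Hence $y(R)\leqslant Z^*$.

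Let $z$ be the total $y$-value of the unserved edges at some moment of Step 2. The optimal routes partition these edges into feasible sets whose $\tau$-values sum to at most $Z^*$. So the chosen ratio is at most $\min\{2,Z^*/z\}$, and $z\leqslant Z^*/2$ when Step 2 stops. The doubled trees cost twice this final value of $z$. Together with the routes of Step 2, they cost at most
$$\int_0^{Z^*}\min\{2,Z^*/z\}\,dz=(1+\ln2)Z^*.$$

A subtree $T$ detached in Step 4 has demand at least $\Theta$, so its depot connection costs at most $2\sum_{e\in T\cap R}d(e)r(e)/\Theta$. Any route serving $e$ costs at least $2r(e)$, which gives $2\sum_{e\in R}d(e)r(e)\leqslant QZ^*$. All depot connections thus cost at most $QZ^*/\Theta\leqslant\epsilon Z^*$. ∎

**Theorem 4** For fixed $Q$ and $\epsilon>0$, the MCARP with arbitrarily many depots has a $(1+\ln2+\epsilon,\ 1+2\lceil Q/\epsilon\rceil)$-approximation algorithm. Hence, unless $P=NP$, the constant $1+\ln2$ in Theorem 2 cannot be increased.
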